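\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\nolinenumbers
\hideLIPIcs
\usepackage{mathpartir,mathtools,stmaryrd,booktabs}

\newcommand{\U}{\mathsf{U}\,}
\newcommand{\Lv}{\mathsf{Level}\texttt{<}\,}
\newcommand{\Lone}{\mathsf{L}}
\newcommand{\absurd}{\mathsf{absurd}}
\newcommand{\sub}{\preccurlyeq}
\newcommand{\rn}[1]{\textnormal{\textsc{#1}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\TC}{\mathsf{T}^{\mathsf{c}}}
\newcommand{\Ty}{\mathsf{Ty}}
\newcommand{\bd}{\mathsf{bd}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\title{Undecidable Type Checking in a Strongly Normalizing Theory of First-Class Universe Levels}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidable Type Checking with First-Class Universe Levels}
\authorrunning{Claude}
\Copyright{Claude}
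\ccsdesc{Theory of computation~Type theory}
\keywords{type theory, universes, cumulativity, type checking, undecidability}

\begin{document}
\maketitle

\begin{abstract}
  A dependent type theory with annotated abstractions is usually expected to have decidable type checking once it normalizes.
  Chan and Weirich anticipate this for TTBFL, their Russell-style theory of bounded first-class universe levels.
  We show that normalization is not enough.
  The fragment of TTBFL whose bounds are nonzero constants is strongly normalizing, so conversion between its terms is decidable.
  Yet for every recursively enumerable language $W$, it has a closed term with a single $\beta$-redex and a computable family of normal types $A_w$ such that the term has type $A_w$ exactly when $w \in W$.
  The cause is that a level appearing only in the typing derivation can be forced to contain a proof of a given proposition.
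  For the same reason, strengthening fails.
  Both failures also occur in TTBFL itself, and they persist if we add either function subtyping or a rule making $\mathsf{U}\,0$ the least universe.
  For the fragment, over effectively presented levels, the lower bound is sharp in two respects:
  judgements without redexes are decidable,
  and all judgements become decidable when the least universe and covariant function subtyping are added together.
\end{abstract}

\section{Introduction}

A proof assistant can leave the search for proofs to untrusted tools because checking a finished proof term is decidable.
In dependent type theory, the hard part of this check is normally the comparison of types, which is settled by a normalization theorem.
Van Benthem Jutting~\cite{jutting} made this precise for pure type systems: those that normalize and have finitely many sorts have decidable type checking.
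He also proved \emph{strengthening} for all pure type systems: a hypothesis that is mentioned nowhere else in a judgement can be deleted.
Some restriction on sorts is needed for decidability, since an undecidable problem can be built into an infinite specification of them~\cite{pollack}.

Cumulative universes in the style of Russell give a term many types, but they have not upset this picture.
Luo~\cite{luo} obtains least types by making function types covariant.
Without covariance, Harper and Pollack~\cite{hp} describe all the types of a term by one scheme with level constraints.
More recently, Coquand and Sterbac~\cite{cs} relate the Russell and Tarski styles without assuming covariance,
and Sterbac and Sterling~\cite{ss} give normalization and an elaboration algorithm for polymorphic cumulative universes.
In all of this work, levels are separate from terms.

With \emph{first-class} levels, any term of a level type may index a universe.
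Kov\'acs~\cite{kovacs} gives their semantics.
Danielsson, Favier, and Kub\'anek~\cite{dfk} prove normalization and decidability results for a noncumulative theory.
Hu~\cite{hu} does so for a cumulative theory with a zero level, covariant subtyping, and level types indexed by literals.
Chan and Weirich~\cite{cw} introduce TTBFL, a cumulative theory in which $\Lv\ell$ is the type of levels below $\ell$, and prove it type safe and consistent.
They leave normalization and decidability open, and suggest that a checking algorithm should be total if normalization excludes looping levels $k : \Lv k$.

In this work, we exhibit an obstacle to decidability that is independent of normalization.
The universe chosen for the body of a function is not recorded in the term.
When levels are first class, this choice is itself a term, and recovering it can be as hard as proving a theorem.
Missing information is a known source of undecidability: Dowek shows this for unannotated abstractions~\cite{dowek-typ} and for higher-order matching with dependent types~\cite{dowek-match}.
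As in the latter, we put the hard problem into the requirement that an unknown term be well typed.
What is new is that such a problem arises from cumulative universes, with every abstraction annotated.
Our contributions are the following.

\begin{itemize}
  \item We consider TTBFL and its \emph{constant-bound fragment}, where $\Lv j$ is formed only for constants $j > 0$, optionally extended by function subtyping and by a least universe (\cref{sec:systems}).
    All these systems are consistent.
    Those with constant bounds are strongly normalizing and have no looping levels (\cref{sec:model}).
  \item Unless both extensions are present, checking a type can require finding a proof, and strengthening fails.
    Moreover, \emph{every} recursively enumerable language can be encoded in the types of a single closed term (\cref{sec:lower}).
    Hence no subsystem of TTBFL that contains the constant-bound fragment has decidable type checking.
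  \item For constant bounds and effective levels, we show that the one redex in our term is necessary in the absence of contravariance,
    and that a least universe together with covariance restores decidability (\cref{sec:upper}).
    This last result is an analogue of Hu's, and the lower bound shows that in our setting neither ingredient can be dropped.
\end{itemize}

The table summarizes type checking for constant bounds and effective levels. All six systems are strongly normalizing.
\begin{center}
\begin{tabular}{lccc}
  \toprule
  Function subtyping & none & covariant & co- and contravariant \\
  \midrule
  Without a least universe & undecidable & undecidable & undecidable \\
  With a least universe & undecidable & decidable & not settled here \\
  \bottomrule
\end{tabular}
\end{center}
\Cref{sec:extensions} explains why the repair should not simply be carried over to arbitrary bounds.
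Our proofs are not mechanized.

\section{Motivation} \label{sec:motivation}

Throughout, let $\Lone \coloneqq \Lv 1$.
In TTBFL, this type lives in $\U 0$, and the empty type $\bot$ lives in every universe.
The function $\lambda y{:}\Lone.\,\bot$ therefore has both of the types
\[ \Pi y{:}\Lone.\,\U 0 \qquad\text{and}\qquad \Pi y{:}\Lone.\,\U y. \]
No rule leads from the first type to the second, since the level must be chosen while typing the body.
This is harmless so far, because a checker can read the level off the expected type.

Now abstract over the domain and instantiate it again:
\[ (\lambda X{:}\U 0.\,\lambda y{:}X.\,\bot)\ \Lone. \]
This term reduces to the previous one, but it does not have type $\Pi y{:}\Lone.\,\U y$.
Where $\bot$ is typed, $y$ has the abstract type $X$ and is not a level.

Finally, given a type $H$, let us offer a way of turning $y$ into a level at the price of a proof of $H$:
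\[ \mathsf{probe}_H \coloneqq
  (\lambda X{:}\U 0.\,\lambda g{:}H \to X \to \Lone.\,\lambda y{:}X.\,\bot)\ \Lone\ (\lambda h{:}H.\,\lambda z{:}\Lone.\,z). \]
If $a : H$, then we may choose $\bot : \U(g\,a\,y)$.
After the two applications, this level reduces to $y$, so $\mathsf{probe}_H : \Pi y{:}\Lone.\,\U y$.
The proof $a$ appears in neither the term nor its type.
We will see that there is no other way to derive the judgement, so a type checker presented with it must decide whether $H$ is provable.

\section{A family of type theories with first-class levels} \label{sec:systems}

As in~\cite{cw}, concrete levels $i, j$ range over a nonempty well-ordered set with no greatest element.
We write $0$ for its least element and $i+1$ for the successor of $i$, with $1 \coloneqq 0+1$.
The levels are \emph{effective} if they form a decidable set with decidable order and computable successor.
Terms are given by
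\[ a, b, A, B, k, \ell \Coloneqq x \mid i \mid \Pi x{:}A.\,B \mid \lambda x{:}A.\,b \mid b\,a \mid \bot \mid \absurd_A\,b \mid \U k \mid \Lv\ell. \]
Conversion $a \equiv b$ is untyped $\beta$-conversion, including inside annotations.
A term is \emph{neutral} if it is a variable or an $\absurd$ term applied to zero or more arguments.

Reduction is confluent~\cite[Section~4.1]{cw}.
We use the following consequences silently.
Abstractions, type formers, constants, and neutral terms are convertible only if they have the same head and the same number of arguments, and in that case their components are convertible.

\begin{figure}[t]
\begin{mathpar}
  \inferrule[Nil]{~}{\vdash \cdot} \and
  \inferrule[Cons]{\vdash \Gamma \\ \Gamma \vdash A : \U k}{\vdash \Gamma, x{:}A} \and
  \inferrule[Var]{\vdash \Gamma \\ x{:}A \in \Gamma}{\Gamma \vdash x : A} \and
  \inferrule[Pi]{\Gamma \vdash A : \U k \\ \Gamma, x{:}A \vdash B : \U k}{\Gamma \vdash \Pi x{:}A.\,B : \U k} \and
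  \inferrule[Lam]{\Gamma \vdash A : \U k \\ \Gamma \vdash \Pi x{:}A.\,B : \U k \\ \Gamma, x{:}A \vdash b : B}{\Gamma \vdash \lambda x{:}A.\,b : \Pi x{:}A.\,B} \and
  \inferrule[App]{\Gamma \vdash b : \Pi x{:}A.\,B \\ \Gamma \vdash a : A}{\Gamma \vdash b\,a : B[x \mapsto a]} \and
  \inferrule[Mty]{\Gamma \vdash \U k : \U \ell}{\Gamma \vdash \bot : \U k} \and
  \inferrule[Abs]{\Gamma \vdash A : \U k \\ \Gamma \vdash b : \bot}{\Gamma \vdash \absurd_A\,b : A} \and
  \inferrule[Univ]{\Gamma \vdash k : \Lv \ell}{\Gamma \vdash \U k : \U \ell} \and
  \inferrule[Level]{\Gamma \vdash \U k_1 : \U \ell_1 \\ \Gamma \vdash k_0 : \Lv \ell_0}{\Gamma \vdash \Lv k_0 : \U k_1} \and
  \inferrule[Lvl]{\vdash \Gamma \\ i < j}{\Gamma \vdash i : \Lv j} \and
  \inferrule[Sub]{\Gamma \vdash a : A \\ \Gamma \vdash B : \U k \\ \Gamma \vdash A \sub B}{\Gamma \vdash a : B} \\
  \inferrule[S-Conv]{A \equiv B}{\Gamma \vdash A \sub B} \and
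  \inferrule[S-Trans]{\Gamma \vdash A \sub B \\ \Gamma \vdash B \sub C}{\Gamma \vdash A \sub C} \and
  \inferrule[S-Univ]{\Gamma \vdash k : \Lv \ell}{\Gamma \vdash \U k \sub \U \ell} \and
  \inferrule[S-Level]{\Gamma \vdash k : \Lv \ell}{\Gamma \vdash \Lv k \sub \Lv \ell}
\end{mathpar}
\caption{Rules common to all systems, from~\cite[Sections~3 and~7.2]{cw}}
\label{fig:rules}
\end{figure}

\Cref{fig:rules} gives the common rules.
We call $A$ a \emph{type} in $\Gamma$ if $\Gamma \vdash A : \U k$ for some $k$,
and we call $k$ a \emph{level} in $\Gamma$ if $\Gamma \vdash k : \Lv\ell$ for some $\ell$.
We abbreviate $B[x \mapsto a]$ to $B[a]$.
There are three optional rules.
\begin{mathpar}
  \inferrule[S-Zero]{\Gamma \vdash k : \Lv \ell}{\Gamma \vdash \U 0 \sub \U k} \and
  \inferrule[S-Cod]{\Gamma, x{:}A \vdash B_1 \sub B_2}{\Gamma \vdash \Pi x{:}A.\,B_1 \sub \Pi x{:}A.\,B_2} \and
  \inferrule[S-Pi]{\Gamma \vdash A_2 \sub A_1 \\ \Gamma, x{:}A_1 \vdash B_1 \sub B_2}{\Gamma \vdash \Pi x{:}A_1.\,B_1 \sub \Pi x{:}A_2.\,B_2}
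\end{mathpar}
Rule \rn{S-Pi} is the one proposed by Chan and Weirich, and \rn{S-Cod} is its covariant special case.

\begin{definition}[Systems]
  For a set $\RR$ of optional rules, $\TT_\RR$ consists of \cref{fig:rules} and $\RR$.
  Its \emph{constant-bound fragment} $\TC_\RR$ allows rule \rn{Level} only when $k_0$ is a concrete level other than $0$.
  We say that $\RR$ has \emph{function subtyping} if it contains \rn{S-Cod} or \rn{S-Pi}.
  It is \emph{partial} if it lacks \rn{S-Zero} or lacks function subtyping.
\end{definition}

The fragment retains higher-rank level polymorphism and functions that compute levels.
For instance, it has the type $\Pi x{:}\Lv\omega.\,\Pi A{:}\U x.\,A \to A$ when $\omega$ is a concrete level.

\subsection{Syntactic properties}

The next four lemmas hold in every $\TT_\RR$ and $\TC_\RR$.

\begin{lemma}[Structural properties] \label{lem:struct}
  Typing and subtyping are closed under weakening by well-formed declarations and under well-typed substitution.
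  Moreover, if $\Gamma \vdash a : C$, then the following hold.
  \begin{itemize}
    \item \emph{Generation.} The rule for the outermost constructor of $a$ derives $\Gamma \vdash a : C_0$ for some $C_0$ with $\Gamma \vdash C_0 \sub C$.
    \item \emph{Regularity.} We have $\vdash \Gamma$, and $C$ is a type in $\Gamma$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Weakening and substitution are the usual mutual inductions, and neither affects a constant bound.
  For generation, strip off the final uses of \rn{Sub}.
  Regularity is by induction.
  The \rn{Var} case uses weakening, \rn{App} uses generation and substitution, and \rn{Lvl} uses $0 < j < j+1$.
  For \rn{Univ}, the type $\Lv\ell$ is well formed by induction, so $\ell$ is a level by generation and $\U\ell$ is a type.
  The other cases are immediate.
\end{proof}

\begin{lemma}[Inversion (subtyping)] \label{lem:inv}
  Suppose $\Gamma \vdash A \sub B$.
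  \begin{enumerate}
    \item Either $A \equiv B$, or both are convertible to universes, or both to level types, or $\RR$ has function subtyping and both are convertible to function types.
    \item If $A \equiv \Pi x{:}A_1.\,B_1$ and $B \equiv \Pi x{:}A_2.\,B_2$, then $\Gamma \vdash A_2 \sub A_1$,
      and $\Gamma \vdash B_1[a] \sub B_2[a]$ whenever $\Gamma \vdash a : A_2$.
      Without \rn{S-Pi}, we also have $A_1 \equiv A_2$.
    \item Without \rn{S-Zero}, if $B \equiv \U\ell$ and $A \not\equiv B$, then some term has a type convertible to $\Lv\ell$ in $\Gamma$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Flattening \rn{S-Trans} turns the derivation into a chain of steps.
  Each step other than \rn{S-Conv} has the same type former on both sides, so all such steps in the chain have the same former.
  This gives (1), and the last such step gives (3).

  We prove (2) by induction, for all $a$ that have a type $A'$ with $\Gamma \vdash A' \sub A_2$.
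  The \rn{S-Conv} case is immediate, and \rn{S-Trans} follows by (1).
  For \rn{S-Pi} and \rn{S-Cod}, we may take the premise to be $\Gamma, x{:}A_1 \vdash B_1 \sub B_2$.
  If its derivation contains no typing judgement, then $B_1 \equiv B_2$ and we are done.
  Otherwise, some extension of $\Gamma, x{:}A_1$ is well formed, so $A_1$ is a type.
  Then $\Gamma \vdash a : A_1$ by \rn{Sub}, and substitution applies.
\end{proof}

\begin{lemma}[Subject reduction] \label{lem:sr}
  If $\Gamma \vdash a : C$ and $a$ reduces to $a'$, then $\Gamma \vdash a' : C$.
\end{lemma}
\begin{proof}
  Consider $(\lambda x{:}A.\,b)\,a : C$.
  By generation twice, we have $a : A'$ and $\Gamma, x{:}A \vdash b : B$, where $A$ is a type, $\Pi x{:}A.\,B \sub \Pi x{:}A'.\,B'$, and $B'[a] \sub C$.
  By \cref{lem:inv}(2), $a : A$ and $B[a] \sub B'[a]$.
  Substitution, regularity, and \rn{Sub} give $b[a] : C$.
  The congruence cases follow by induction on typing.
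  They use that a declared type may be replaced by a convertible type, which follows from weakening and substitution.
\end{proof}

\begin{lemma}[Spines] \label{lem:spine}
  Suppose $\Gamma \vdash b\,a_1 \cdots a_n : C$.
  \begin{enumerate}
    \item The term $b$ has a type $D$ with the following property.
      If $R = \Pi x_1{:}A_1 \dots \Pi x_n{:}A_n.\,B$ and $\Gamma \vdash R \sub D$, then $\Gamma \vdash B[\vec a] \sub C$.
      If $R$ is also a type, then $\Gamma \vdash a_p : A_p[\vec a]$ for all $p$.
    \item Let $b$ be a variable declared with type $\Pi x_1{:}A_1 \dots \Pi x_m{:}A_m.\,B$,
      where $B$ is a universe, a level type, or headed by a variable of $\Gamma$.
      If $C$ is not convertible to a function type, then $n = m$, $\Gamma \vdash B[\vec a] \sub C$, and $\Gamma \vdash a_p : A_p[\vec a]$ for all $p$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) By induction on $n$, taking $D = C$ for $n = 0$.
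  Generation gives $b\,a_1 \cdots a_{n-1} : \Pi x{:}A'.\,B'$ with $a_n : A'$ and $B'[a_n] \sub C$.
  The induction hypothesis gives $D$ and puts $(\Pi x_n{:}A_n.\,B)[a_1, \dots, a_{n-1}]$ below $\Pi x{:}A'.\,B'$.
  Now apply \cref{lem:inv}(2).
  If $R$ is a type, then so is $A_n[\vec a]$ by generation and substitution, and \rn{Sub} applies to $a_n$.

  (2) The declared type is below every type of $b$.
  If $n < m$, then (1) puts a function type below $C$.
  If $n > m$, then (1) applied to $b\,a_1 \cdots a_m$ puts an instance of $B$ below a function type.
  Both contradict \cref{lem:inv}(1), so $n = m$ and (1) applies.
\end{proof}

TTBFL itself has no subtyping judgement. In place of \rn{Sub}, it has the following three rules.
\begin{mathpar}
  \inferrule[Conv]{\Gamma \vdash a : A \\ \Gamma \vdash B : \U k \\ A \equiv B}{\Gamma \vdash a : B} \and
  \inferrule[Cumul]{\Gamma \vdash a : \U k \\ \Gamma \vdash k : \Lv\ell}{\Gamma \vdash a : \U\ell} \and
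  \inferrule[Trans]{\Gamma \vdash a : \Lv k \\ \Gamma \vdash k : \Lv\ell}{\Gamma \vdash a : \Lv\ell}
\end{mathpar}

\begin{lemma}[Agreement]
  TTBFL and $\TT_\varnothing$ derive the same typing judgements.
\end{lemma}
\begin{proof}
  The three rules are instances of \rn{Sub}, since their target types are well formed by regularity and generation.
  Conversely, flatten the subtyping premise of \rn{Sub} into a chain,
  and maintain that $a$ has a TTBFL type convertible to the current type in the chain.
  At an \rn{S-Univ} or \rn{S-Level} step, the premise $k : \Lv\ell$ makes $\U k$ and $\Lv k$ types,
  so we can apply \rn{Conv} and then \rn{Cumul} or \rn{Trans}.
  Finish with \rn{Conv}.
\end{proof}

\section{Consistency and normalization} \label{sec:model}

We need two semantic facts: the fragments $\TC_\RR$ are strongly normalizing, and $\Lv 0$ has no closed inhabitant in $\TT_\RR$.
One logical relation proves both.
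It combines the relation of~\cite[Section~5]{cw} with Tait's method~\cite{tait}, and it has two modes.
\begin{itemize}
  \item In \emph{consistency mode}, used for $\TT_\RR$, let $\DD$ be the set of all terms and $\EE$ the empty set.
  \item In \emph{normalization mode}, used for $\TC_\RR$, let both $\DD$ and $\EE$ be the set of strongly normalizing terms.
\end{itemize}

\subsection{The logical relation}

Let $|k| \coloneqq i$ if $k \equiv i$, and let $|k| \coloneqq 0$ if $k$ is not convertible to a constant.
Neutral levels are given a default value in a similar way in~\cite{dfk}.
By well-founded recursion on $i$, we define $\sem{A}_i \searrow P$ inductively by the following clauses,
where $\Ty_j$ is the set of terms $B$ such that $\sem{B}_j \searrow Q$ for some $Q$.
\begin{itemize}
  \item If $A$ is convertible to $\bot$ or to a neutral term, then $\sem{A}_i \searrow \EE$.
  \item If $A \equiv \Lv\ell$, then $\sem{A}_i \searrow \{ k \in \DD \mid |k| < |\ell| \}$. In normalization mode, this clause requires $|\ell| > 0$.
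  \item If $A \equiv \U k$ and $|k| < i$, then $\sem{A}_i \searrow \DD \cap \Ty_{|k|}$.
  \item If $A \equiv \Pi x{:}A'.\,B$, $\sem{A'}_i \searrow P$, and $\sem{B[a]}_i \searrow Q_a$ for all $a \in P$,
    then $\sem{A}_i \searrow \{ f \mid \forall a \in P.\ f\,a \in Q_a \}$.
\end{itemize}
The relation respects conversion of $A$ and is monotone in $i$.
By induction and injectivity of the type formers, $A$ determines $P$ independently of $i$.
When $P$ exists, we call $A$ \emph{interpreted} and write $\sem{A}$ for $P$.
Every universe is interpreted, as there is no greatest level.

\begin{lemma}[Saturation] \label{lem:sat}
  Let $A$ be interpreted.
  \begin{enumerate}
    \item $\sem{A} \subseteq \DD$.
    \item In normalization mode, $\sem{A}$ contains every strongly normalizing neutral term.
    \item If $A', a \in \DD$ and $b[a]\,\vec c \in \sem{A}$, then $(\lambda x{:}A'.\,b)\,a\,\vec c \in \sem{A}$.
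  \end{enumerate}
\end{lemma}
\begin{proof}
  By simultaneous induction on the relation.
  In the first three clauses, (1) is immediate.
  For (2), a neutral term belongs to every $\Ty_j$ and has value $0 < |\ell|$.
  For (3), both $\Ty_j$ and $|\cdot|$ respect conversion,
  and $(\lambda x{:}A'.\,b)\,a\,\vec c$ is strongly normalizing whenever $A'$, $a$, and $b[a]\,\vec c$ are.
  In the function clause, (2) and (3) follow by adding an argument.
  For (1) in normalization mode, apply $f$ to a variable, which lies in the domain by (2).
\end{proof}

The intermediate types in a subtyping derivation need not be well formed, so we cannot read each step as an inclusion.
Let $\sem{A}^+$ be $\sem{A}$ if $A$ is interpreted, and the set of all terms otherwise.
For a natural number $n$, let $\sqsubseteq_n$ be the least preorder that contains
\begin{itemize}
  \item conversion;
  \item the pairs $(\U k, \U\ell)$ and $(\Lv k, \Lv\ell)$ with $|k| \le |\ell|$; and
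  \item if $n > 0$, the pairs $(\Pi x{:}A.\,B,\ \Pi x{:}A'.\,B')$ such that $A' \sqsubseteq_{n-1} A$ and $B[a] \sqsubseteq_{n-1} B'[a]$ for all $a \in \sem{A}^+$.
\end{itemize}
These preorders increase with $n$.

\begin{lemma}[Inclusion] \label{lem:incl}
  If $A \sqsubseteq_n B$ and both are interpreted, then $\sem{A} \subseteq \sem{B}$.
\end{lemma}
\begin{proof}
  By induction on $n$.
  Take a chain of generating pairs from $A$ to $B$.
  Its steps other than conversions all have the same type former.
  If there are no such steps, or if the former is a universe or a level type, then the claim follows by monotonicity.

  Otherwise, let the steps be $(\Pi x{:}A_m.\,B_m,\ \Pi x{:}A'_m.\,B'_m)$ for $1 \le m \le r$,
  where $A'_m \equiv A_{m+1}$ and $B'_m \equiv B_{m+1}$.
  Let $f \in \sem{A}$ and $a \in \sem{A'_r}$.
  For every $m$ we have $A'_r \sqsubseteq_{n-1} A_m$, so $a \in \sem{A_m}^+$ by induction.
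  Hence $B_1[a] \sqsubseteq_{n-1} B'_r[a]$.
  Both sides are interpreted, because $a$ belongs to $\sem{A_1}$ and to $\sem{A'_r}$.
  By induction again, $f\,a \in \sem{B_1[a]} \subseteq \sem{B'_r[a]}$.
\end{proof}

\subsection{Soundness}

For a substitution $\sigma$, write $\sigma \vDash \Gamma$ if $x\sigma \in \sem{A\sigma}^+$ for all $x{:}A \in \Gamma$.

\begin{theorem}[Soundness] \label{thm:sound}
  In either mode, suppose $\sigma \vDash \Gamma$.
  \begin{enumerate}
    \item If $\vdash \Gamma$ and $x{:}A \in \Gamma$, then $A\sigma$ is interpreted.
    \item If $\Gamma \vdash a : A$, then $A\sigma$ is interpreted and $a\sigma \in \sem{A\sigma}$.
    \item If $\Gamma \vdash A \sub B$ has a derivation of height $n$, then $A\sigma \sqsubseteq_n B\sigma$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By mutual induction on derivations.
  Rules \rn{Nil}, \rn{Cons}, \rn{Var}, \rn{App}, \rn{Mty}, and \rn{Lvl} follow directly from the definitions and the induction hypotheses.
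  \begin{itemize}
    \item \rn{Pi}. Let $i = |k\sigma|$.
      The set $\DD \cap \Ty_i$ contains $A\sigma$, and it contains $B[\sigma, x \mapsto a]$ for all $a \in \sem{A\sigma}$.
      So the function type is in $\Ty_i$.
      In normalization mode, taking $a$ to be a fresh variable shows that it is in $\DD$.
    \item \rn{Lam}. The function type is interpreted and $A\sigma \in \DD$ by the first two premises.
      Apply \cref{lem:sat}(3) to the induction hypothesis for the body.
    \item \rn{Abs}. In consistency mode, the hypothesis $b\sigma \in \sem{\bot}$ is impossible.
      In normalization mode, the term is neutral and strongly normalizing, so \cref{lem:sat}(2) applies.
    \item \rn{Univ}. We have $k\sigma \in \DD$ and $|k\sigma| < |\ell\sigma|$, so $\U(k\sigma) \in \DD \cap \Ty_{|\ell\sigma|}$.
    \item \rn{Level}. The type $\Lv(k_0\sigma)$ is in $\DD$ and in every $\Ty_i$.
      In normalization mode, this is because $k_0$ is a nonzero constant.
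    \item \rn{Sub}. Both $A\sigma$ and $B\sigma$ are interpreted, so (3) and \cref{lem:incl} apply.
    \item Subtyping. The premise of \rn{S-Univ} and \rn{S-Level} gives $|k\sigma| < |\ell\sigma|$.
      Rules \rn{S-Conv}, \rn{S-Trans}, and \rn{S-Zero} are immediate.
      For \rn{S-Pi}, every $a \in \sem{A_1\sigma}^+$ extends $\sigma$ to a substitution satisfying $\Gamma, x{:}A_1$,
      so the induction hypotheses give a generating pair of $\sqsubseteq_n$.
      Rule \rn{S-Cod} is a special case. \qedhere
  \end{itemize}
\end{proof}

\begin{corollary}[Consistency] \label{cor:cons}
  In $\TT_\RR$, no closed term has a type convertible to $\bot$ or to $\Lv 0$.
\end{corollary}
\begin{proof}
  Both types denote the empty set in consistency mode.
\end{proof}

In particular, the subtyping rules of~\cite[Section~7.2]{cw} are consistent, which was left unproved there.

\begin{corollary}[Strong normalization] \label{cor:sn}
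  In $\TC_\RR$, every term that is well typed in some context is strongly normalizing, so conversion between such terms is decidable.
  If $\Gamma \vdash k : \Lv\ell$, then $\ell$ is convertible to a nonzero constant and $|k| < |\ell|$.
  In particular, $k \not\equiv \ell$.
\end{corollary}
\begin{proof}
  In normalization mode, the identity substitution satisfies every context by \cref{lem:sat}(2).
\end{proof}

\section{Undecidability} \label{sec:lower}

In this section, $\RR$ is partial, and judgements are those of either $\TT_\RR$ or $\TC_\RR$.
None of the arguments assumes that $\TT_\RR$ normalizes.

\subsection{Hidden levels}

Let $\vdash \Gamma, \Theta, \Delta$, where $\Delta$ is nonempty and all types declared in $\Theta$ and $\Delta$ lie in $\U i$ for some constant $i > 0$.
Let $\theta$ be a list of terms that is a well-typed substitution for $\Theta$ in $\Gamma$.
We write $\lambda\Theta$ and $\Pi\Theta$ for iterated binders, and consider the iterated application
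\[ t \coloneqq (\lambda\Theta.\,\lambda\Delta.\,\bot)\ \theta. \]
Checking $t$ amounts to finding a level with a prescribed instance under $\theta$.

\begin{lemma}[Matching] \label{lem:match}
  Suppose $\Gamma, \Delta\theta \vdash \ell : \Lone$.
  \begin{enumerate}
    \item If $\Gamma, \Theta, \Delta \vdash k : \Lone$ and $k\theta \equiv \ell$, then $\Gamma \vdash t : \Pi(\Delta\theta).\,\U\ell$.
    \item Suppose $\Gamma \vdash t : \Pi(\Delta\theta).\,\U\ell$.
      If $\RR$ has function subtyping, suppose also that no term has a type convertible to $\Lv\ell$ in $\Gamma, \Delta\theta$.
      Then $k\theta \equiv \ell$ for some level $k$ in $\Gamma, \Theta, \Delta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) Rules \rn{Univ} and \rn{Mty} give $\U k : \U 1$ and $\bot : \U k$.
  All the function types needed lie in $\U i$, so \rn{Lam} and \rn{App} give $t : \Pi(\Delta\theta).\,\U(k\theta)$.
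  Now convert.

  (2) We first claim that if $\Gamma' \vdash \lambda\Xi.\,\bot : C$, then $\Gamma' \vdash \Pi\Xi.\,\U k \sub C$ for some level $k$ in $\Gamma', \Xi$,
  and that without function subtyping these two types are convertible.
  We use induction on $\Xi$.
  If $\Xi$ is empty, then $C$ reduces to some $\U k$ by generation and \cref{lem:inv}(1).
  This reduct is a type by regularity and subject reduction, so $k$ is a level.
  If $\Xi = x{:}A, \Xi'$, then generation gives $\Gamma', x{:}A \vdash \lambda\Xi'.\,\bot : B$ with $\Pi x{:}A.\,B \sub C$.
  With function subtyping, the claim follows from the induction hypothesis by covariance.
  Without it, the claim follows by congruence and \cref{lem:inv}(1).

  Take $\Xi = \Theta, \Delta$ and apply \cref{lem:spine}(1).
  We obtain a level $k$ in $\Gamma, \Theta, \Delta$ such that
  \[ \Gamma \vdash \Pi(\Delta\theta).\,\U(k\theta) \sub \Pi(\Delta\theta).\,\U\ell. \]
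  Both sides are function types, as $\Delta$ is nonempty.
  Without function subtyping, they are therefore convertible, and $k\theta \equiv \ell$.
  With function subtyping, \rn{S-Zero} is absent because $\RR$ is partial.
  Weaken to $\Gamma, \Delta\theta$ and apply \cref{lem:inv}(2) to the variables of $\Delta\theta$.
  This gives $\Gamma, \Delta\theta \vdash \U(k\theta) \sub \U\ell$, so $k\theta \equiv \ell$ by \cref{lem:inv}(3).
\end{proof}

To inspect the hidden level, we use weak head reduction, whose only step takes $(\lambda x{:}A.\,b)\,a\,\vec c$ to $b[a]\,\vec c$.
It is deterministic and preserved by substitution.

\begin{lemma}[Heads] \label{lem:head}
  If $b\theta$ is convertible to a term headed by a variable,
  then the weak head reduction of $b\theta$ is finite, and that of $b$ ends in a term headed by a variable.
\end{lemma}
\begin{proof}
  Erase the annotations on abstractions, and read the remaining constructors as free variables applied to their components, with the codomain of $\Pi$ abstracted.
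  This translation into the untyped $\lambda$-calculus preserves conversion and weak head steps.
  The image of $b\theta$ has a head normal form, so its head reduction is finite by the head normalization theorem~\cite[Theorem~8.3.11]{barendregt}.
  Hence the weak head reductions of $b\theta$ and of $b$ are finite.
  If the latter ended in a term not headed by a variable, then that head would survive both $\theta$ and all further reduction, contradicting confluence.
\end{proof}

\begin{theorem}[Hidden proofs] \label{thm:probe}
  Let $\RR$ be partial and $\Gamma \vdash H : \U i$.
  In the case of $\TT_\RR$ with function subtyping, assume that $\Gamma$ is empty.
  Then
  \[ \Gamma \vdash \mathsf{probe}_H : \Pi y{:}\Lone.\,\U y
     \qquad\text{iff}\qquad \Gamma \vdash a : H \text{ for some } a. \]
\end{theorem}
\begin{proof}
  Take $\Theta = (X{:}\U 0,\ g{:}H \to X \to \Lone)$, $\Delta = (y{:}X)$, and $\theta = (\Lone,\ \lambda h{:}H.\,\lambda z{:}\Lone.\,z)$.
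  Given $a$, apply \cref{lem:match}(1) to $k = g\,a\,y$.

  For the converse, the side condition of \cref{lem:match}(2) holds.
  With constant bounds, no type is convertible to $\Lv y$, by subject reduction and generation.
  With $\Gamma$ empty, substituting $0$ for $y$ in an inhabitant would contradict \cref{cor:cons}.
  So there is a level $k$ in $\Gamma, \Theta, \Delta$ with $k\theta \equiv y$.
  By \cref{lem:head,lem:sr}, we may assume that $k$ is headed by a variable.

  The head is not $X$, since $X\theta$ is a level type.
  If the head is a variable outside $\Theta$, then $k\theta \equiv y$ forces $k = y$.
  But $y$ is not a level, since $X$ is not below any level type by \cref{lem:inv}(1).
  So the head is $g$, and by \cref{lem:spine}(2) its first argument has type $H$ in $\Gamma, \Theta, \Delta$.
  Substituting $\theta$, and then $0$ for $y$, gives a term of type $H$ in $\Gamma$.
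\end{proof}

\begin{corollary}[Failure of strengthening]
  For partial $\RR$, the judgement $\mathsf{probe}_\bot : \Pi y{:}\Lone.\,\U y$ has no free variables and holds in the context $x{:}\bot$, but it does not hold in the empty context.
\end{corollary}
\begin{proof}
  The first claim is \cref{lem:match}(1) with $k = g\,x\,y$.
  The second follows from \cref{thm:probe,cor:cons}.
\end{proof}

\subsection{The types of a single term}

In \cref{thm:probe}, the term varies with the question being asked.
We now fix the term and vary only a level in its type.

Let $W \subseteq \Sigma^*$ be recursively enumerable.
It is generated by an unrestricted grammar~\cite{hu79} with a finite alphabet $V \supseteq \Sigma$ and start symbol $S$.
We run this grammar backwards on pairs of words, where $(u, v)$ stands for the reverse of $u$ followed by $v$.
A \emph{move} $(p, p') \to (q, q')$ rewrites $(pu, p'v)$ to $(qu, q'v)$ for any words $u, v$.
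Take the moves $(c, \varepsilon) \to (\varepsilon, c)$ and $(\varepsilon, c) \to (c, \varepsilon)$ for each $c \in V$,
and the move $(\varepsilon, q) \to (\varepsilon, p)$ for each production $p \to q$.
Then for $w \in \Sigma^*$,
\[ w \in W \qquad\text{iff}\qquad (\varepsilon, w) \text{ rewrites to } (\varepsilon, S). \]

We represent words in the context
\[ \Gamma_V \coloneqq N{:}\U 0,\ e{:}N,\ (c{:}N \to N)_{c \in V}. \]
For a word $p = c_1 \cdots c_n$, write $p \cdot a$ for $c_1(\cdots(c_n\,a))$, and write $\overline{p}$ for $p \cdot e$.
The telescope $\Theta$ and its substitution $\theta$ are as follows, with one variable $s_r$ for each move $r$ of the form $(p, p') \to (q, q')$.
\begin{align*}
  X &: N \to N \to \U 0
    & X\theta &\coloneqq \lambda u{:}N.\,\lambda v{:}N.\,\Lone \\
  s_r &: \Pi u{:}N.\,\Pi v{:}N.\ X\,(p \cdot u)\,(p' \cdot v) \to X\,(q \cdot u)\,(q' \cdot v)
    & s_r\theta &\coloneqq \lambda u{:}N.\,\lambda v{:}N.\,\lambda z{:}\Lone.\,z \\
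  g &: X\,e\,\overline{S} \to \Lone
    & g\theta &\coloneqq \lambda z{:}\Lone.\,z
\end{align*}
Let $\Delta \coloneqq (y : \Pi v{:}N.\,X\,e\,v)$.
Before the substitution, $y\,\overline{w}$ can be turned into a level only by carrying it along a successful run.
The substitution then erases the run.
Define
\[ t_W \coloneqq \lambda\Gamma_V.\,(\lambda\Theta.\,\lambda\Delta.\,\bot)\ \theta,
   \qquad
   A_w \coloneqq \Pi\Gamma_V.\,\Pi y{:}N \to \Lone.\,\U(y\,\overline{w}). \]
The term $t_W$ is closed and contains exactly one redex.
Each $A_w$ is a closed normal type in $\U 1$.
They mention no concrete levels other than $0$ and $1$.

\begin{theorem}[Universality] \label{thm:univ}
  For every partial $\RR$, in both $\TT_\RR$ and $\TC_\RR$, and for all $w \in \Sigma^*$,
  \[ \cdot \vdash t_W : A_w \qquad\text{iff}\qquad w \in W. \]
\end{theorem}
\begin{proof}
  Let $t = (\lambda\Theta.\,\lambda\Delta.\,\bot)\ \theta$.
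  The judgement on the left is equivalent to
  \[ \Gamma_V \vdash t : \Pi(\Delta\theta).\,\U(y\,\overline{w}). \tag{$*$} \]
  To obtain $(*)$, apply $t_W$ to the variables of $\Gamma_V$, use subject reduction, and convert.
  For the other direction, convert and use \rn{Lam}.

  Suppose $w \in W$.
  Start from $y\,\overline{w} : X\,e\,\overline{w}$ and follow a run to $(\varepsilon, S)$,
  applying $s_r\,\overline{u}\,\overline{v}$ whenever the run uses the move $r$ with suffixes $u, v$.
  Finally, apply $g$.
  The result is a term $k : \Lone$ with $k\theta \equiv y\,\overline{w}$, so $(*)$ holds by \cref{lem:match}(1).

  Conversely, suppose $(*)$.
  No term has a type convertible to $\Lv(y\,\overline{w})$ in $\Gamma_V, \Delta\theta$.
  Otherwise, substituting $\Lone$ for $N$, $0$ for $e$, and $\lambda z{:}\Lone.\,z$ for $y$ and for every letter would contradict \cref{cor:cons}.
  So \cref{lem:match}(2) gives a level $k$ in $\Xi \coloneqq \Gamma_V, \Theta, \Delta$ with $k\theta \equiv y\,\overline{w}$.
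  We extract a run from $k$ in three steps.
  In each, \cref{lem:head,lem:sr} let us reduce a term until it is headed by a variable.
  Then \cref{lem:spine}(2) and \cref{lem:inv}(1) determine the possible heads and the types of their arguments.

  \emph{Step 1. If $\Xi \vdash b : N$ and $b\theta \equiv \overline{v}$, then $b \equiv \overline{v}$.}
  We use induction on $v$.
  The term $b$ reduces either to $e$, or to $c\,b'$ for a letter $c$ and a term $b' : N$.
  These heads are unchanged by $\theta$.
  In the first case, $v$ is therefore empty.
  In the second, $v = cv'$ with $b'\theta \equiv \overline{v'}$, and the induction hypothesis applies.

  \emph{Step 2. If $\Xi \vdash b : X\,a_1\,a_2$ and $b\theta \equiv y\,\overline{w}$,
  then $(\varepsilon, w)$ rewrites to some $(u, v)$ with $a_1 \equiv \overline{u}$ and $a_2 \equiv \overline{v}$.}
  We use induction on the length of the weak head reduction of $b\theta$.
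  There are two possibilities for the weak head normal form of $b$.
  \begin{itemize}
    \item It is $y\,a$, where $a : N$ and $X\,e\,a \equiv X\,a_1\,a_2$.
      Then $a\theta \equiv \overline{w}$, so $a \equiv \overline{w}$ by Step 1.
      Take $(u, v) = (\varepsilon, w)$.
    \item It is $s_r\,d_1\,d_2\,b'$, where $b' : X\,(p \cdot d_1)\,(p' \cdot d_2)$, $a_1 \equiv q \cdot d_1$, and $a_2 \equiv q' \cdot d_2$.
      The weak head reduction of $b\theta$ reaches $b'\theta$ after at least three steps, so the induction hypothesis applies to $b'$.
      It gives a reachable pair $(u_1, v_1)$ with $p \cdot d_1 \equiv \overline{u_1}$ and $p' \cdot d_2 \equiv \overline{v_1}$.
      Comparing heads letter by letter, we find $u_1 = pu_2$ and $v_1 = p'v_2$ with $d_1 \equiv \overline{u_2}$ and $d_2 \equiv \overline{v_2}$.
      Apply the move $r$ and take $(u, v) = (qu_2, q'v_2)$.
  \end{itemize}

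  \emph{Step 3.}
  The only variable of $\Xi$ whose result type is a level type is $g$.
  So $k$ reduces to $g\,b$ with $b : X\,e\,\overline{S}$, and $b\theta \equiv k\theta \equiv y\,\overline{w}$.
  Distinct words have inconvertible representations, so by Step 2, $(\varepsilon, w)$ rewrites to $(\varepsilon, S)$.
  Hence $w \in W$.
\end{proof}

\begin{corollary}[Undecidability] \label{cor:undec}
  Let $\RR$ be partial.
  \begin{enumerate}
    \item Every set of typing judgements that contains those of $\TC_\varnothing$ and is contained in those of $\TT_\RR$ is $\Sigma^0_1$-hard.
      This already holds for one fixed closed term checked against closed normal types.
    \item In $\TT_\RR$ and $\TC_\RR$, it is undecidable whether a closed term has any type.
    \item For effective levels, type checking in $\TT_\RR$ and $\TC_\RR$ is $\Sigma^0_1$-complete,
      and no computable function of a derivable judgement bounds the length of its shortest derivation, written out as a string.
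  \end{enumerate}
\end{corollary}
\begin{proof}
  Take $W$ to be $\Sigma^0_1$-complete.
  Then (1) follows from \cref{thm:univ}, since the two bounding systems agree on the judgements $t_W : A_w$.
  For (2), by generation and \cref{lem:inv}(2), the term $(\lambda f{:}A_w.\,f)\ t_W$ has a type iff $t_W : A_w$.
  For (3), derivations can be enumerated and checked, so a computable bound would decide $W$.
\end{proof}

Because the term in (1) is fixed, there is also no analogue of the type schemes of Harper and Pollack for these systems.
If a scheme had exactly the types of $t_W$ as its instances, then being an instance of it would be undecidable.

\begin{remark}
  \Cref{lem:match} uses only two facts about $\bot$: it belongs to every universe, and all its types are convertible to universes.
  In the presence of \rn{S-Zero}, both hold of any variable of type $\U 0$.
  For $\RR = \{\rn{S-Zero}\}$, we may therefore replace $\bot$ by $N$ in $t_W$.
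  In that system, the choice of level comes from cumulativity alone.
\end{remark}

\section{Recovering decidability} \label{sec:upper}

In this section, the levels are effective, and we work in $\TC_\RR$ with $\RR \subseteq \{\rn{S-Zero}, \rn{S-Cod}\}$.
By \cref{cor:sn,lem:sr}, we can replace any type or level by its normal form.
Every level has a constant bound, so every type lies in $\U j$ for all sufficiently large constants $j$.
In particular, $\Pi x{:}A.\,B$ is a type whenever $A$ and $B$ are.

\subsection{Judgements without redexes}

A type of a term is \emph{least} if it is a subtype of all its types.
By generation, the least type of a variable is its declared type, that of $i$ is $\Lv(i+1)$, and that of a well-typed $\absurd_A\,b$ is $A$.
\Cref{lem:inv,lem:spine} give the following rule for applications.
\begin{quote}
  $(\dagger)$ If $b$ has least type $P$, then $b\,a$ is well typed iff $P$ normalizes to some $\Pi x{:}A.\,B$ with $a : A$.
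  In that case, $b\,a$ has least type $B[a]$.
\end{quote}
So the least type of a neutral term already known to be well typed can be computed without checking its arguments.
By generation and \cref{lem:inv}(1), a normal level $k$ is a constant or is neutral.
It therefore has a least type $\Lv\bd(k)$, where $\bd(k)$ is a computable constant.

\begin{lemma}[Deciding subtyping] \label{lem:decsub}
  Between normal types in $\Gamma$, subtyping holds exactly in the following cases, and is thus decidable.
  \begin{itemize}
    \item The two types are equal.
    \item They are $\Lv i$ and $\Lv j$, with $i \le j$.
    \item They are $\U k$ and $\U\ell$, and either $\ell$ is a constant with $\bd(k) \le \ell$, or $\rn{S-Zero} \in \RR$ and $k = 0$.
    \item They are $\Pi x{:}A.\,B_1$ and $\Pi x{:}A.\,B_2$, with $\rn{S-Cod} \in \RR$ and $\Gamma, x{:}A \vdash B_1 \sub B_2$.
  \end{itemize}
\end{lemma}
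\begin{proof}
  Each case is derivable.
  Conversely, \cref{lem:inv}(1) leaves three cases for distinct types.
  For function types, weaken and apply \cref{lem:inv}(2) to $x$.
  For level types, every \rn{S-Level} step increases the bound, by \cref{cor:sn}.
  For universes, suppose that $k \ne 0$ or that \rn{S-Zero} is absent.
  The first step of the chain other than a conversion is then \rn{S-Univ}.
  By subject reduction and \cref{cor:sn}, it leads to a constant that is at least $\bd(k) > 0$.
  All later such steps are again \rn{S-Univ}, and they increase this constant.
\end{proof}

\begin{theorem}[Normal judgements] \label{thm:normal}
  For effective levels and $\RR \subseteq \{\rn{S-Zero}, \rn{S-Cod}\}$,
  the judgement $\Gamma \vdash a : C$ of $\TC_\RR$ is decidable when $\Gamma$, $a$, and $C$ contain no redex.
\end{theorem}
\begin{proof}
  Given any well-formed $\Gamma$, we decide by recursion on a normal term $a$ whether it is a type, whether it is a level, and whether it has a given normal type $C$.
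  \begin{itemize}
    \item Let $a$ be a constant or a neutral term.
      Check its head: a variable must be declared, and $\absurd_A\,b$ requires that $A$ is a type and $b : \bot$.
      Then check its arguments in turn by $(\dagger)$.
      The resulting least type answers all three questions, using \cref{lem:decsub}.
    \item The terms $\bot$ and $\Lv j$, for constants $j > 0$, are types. They have type $C$ iff $C$ is a universe.
    \item The term $\U k$ is a type iff $k$ is a level, and its least type is then $\U\bd(k)$.
    \item The term $\Pi x{:}A.\,B$ is a type iff $A$ is a type and $B$ is a type in $\Gamma, x{:}A$.
      It has type $C$ iff $C$ is a universe and both $A$ and $B$ have type $C$.
    \item The term $\lambda x{:}A.\,b$ is not a type. It has type $C$ iff $C = \Pi x{:}A.\,B$ and $\Gamma, x{:}A \vdash b : B$.
  \end{itemize}
  Only the first case yields levels, and all other normal terms are ill typed.
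  The conditions are sufficient by the typing rules, and necessary by generation and \cref{lem:inv}.
  Every recursive call is on a proper subterm.
  To decide a whole judgement, check the entries of $\Gamma$ in order, then $C$, then $a$.
\end{proof}

\begin{corollary}[Strengthening (normal levels)] \label{cor:str}
  If a normal term $\ell$ is a level in $\Gamma, x{:}A$ and $x$ is not free in $\ell$, then $\ell$ is a level in $\Gamma$, with the same $\bd(\ell)$.
\end{corollary}
\begin{proof}
  The variable $x$ occurs neither in $\ell$ nor in $\Gamma$.
  It therefore occurs in no type or declaration that the procedure above computes on input $\ell$, and it is never looked up.
  So the procedure runs identically in the two contexts.
\end{proof}

\subsection{Least types}

\begin{theorem}[Dichotomy] \label{thm:dich}
  For effective levels and $\RR \subseteq \{\rn{S-Zero}, \rn{S-Cod}\}$,
  type checking in $\TC_\RR$ is decidable iff $\RR$ contains both rules.
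\end{theorem}
\begin{proof}
  If a rule is missing, then $\RR$ is partial and \cref{cor:undec} applies.
  Suppose both are present.

  For normal levels, write $k \trianglelefteq \ell$ when $\U k \sub \U\ell$.
  This order has computable joins.
  If two levels are comparable, then take the larger.
  Otherwise, by \cref{lem:decsub}, all their common upper bounds are constants,
  and the least is found by replacing each neutral level $k$ by $\bd(k)$ and taking the maximum.

  Given a well-formed $\Gamma$, we now decide by recursion on an arbitrary term whether it is well typed, and if so compute a least type, which we normalize.
  Whether a subterm is a type, is a level, or has a given type can be read off its least type by \cref{lem:decsub}.
  Variables, constants, $\absurd$, and applications are treated as at the start of this section.
  \begin{itemize}
    \item For $\bot$, and for $\Lv j$ with a constant $j > 0$, return $\U 0$. This is least by \rn{S-Zero}.
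    \item For $\U k$, require that $k$ has a least type of the form $\Lv j$, and return $\U j$.
    \item For $\lambda x{:}A.\,b$, require that $A$ is a type, compute the least type $B$ of $b$ in $\Gamma, x{:}A$, and return $\Pi x{:}A.\,B$.
      This is least by generation and \rn{S-Cod}.
    \item For $\Pi x{:}A.\,B$, require that $A$ and $B$ have least types of the form $\U k$ and $\U\ell$.
      Let $\ell'$ be $\bd(\ell)$ if $x$ is free in $\ell$, and $\ell$ otherwise.
      Then $\ell'$ is a level in $\Gamma$ by \cref{cor:str}.
      For every normal level $m$ in $\Gamma$, \cref{lem:decsub} shows that $\ell \trianglelefteq m$ in $\Gamma, x{:}A$ iff $\ell' \trianglelefteq m$ in $\Gamma$.
      So the premises of \rn{Pi} hold at $m$ exactly when $m$ is above both $k$ and $\ell'$.
      Return the universe at their join.
  \end{itemize}
  In all remaining cases, the term is ill typed by generation.
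  To decide $\Gamma \vdash a : C$, check that the entries of $\Gamma$ and then $C$ are types, and compare the least type of $a$ with $C$.
\end{proof}

\section{Extensions} \label{sec:extensions}

It is tempting to add the two rules of \cref{thm:dich} to the whole of TTBFL.
The result is consistent by \cref{cor:cons}, but a least universe conflicts with the freedom to assume a level below $0$.

The level operators proposed in~\cite[Section~7.1]{cw} have the same problem.
Their rules derive $0 : \Lv({\uparrow}k)$ and ${\uparrow}k : \Lv({\uparrow}\ell)$ from $k : \Lv\ell$,
and they derive $k_1 \sqcup k_2 : \Lv(\ell_1 \sqcup \ell_2)$ from $k_1 : \Lv\ell_1$ and $k_2 : \Lv\ell_2$.
Their equations make $0$ a unit for $\sqcup$ and distribute ${\uparrow}$ over $\sqcup$.

\begin{proposition}[Type-in-type]
  In $\TT_\RR$ with $\rn{S-Zero} \in \RR$, and also in TTBFL with these level operators,
  there is a term $k$ such that $z{:}\Lv 0 \vdash \U k : \U k$.
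\end{proposition}
\begin{proof}
  With \rn{S-Zero}, we have $\U z : \U 0$ and $\U 0 \sub \U z$, so take $k = z$.
  With the operators, we have $0 : \Lv({\uparrow}z)$ and ${\uparrow}z : \Lv({\uparrow}0)$.
  So $k \coloneqq 0 \sqcup {\uparrow}z$ has type $\Lv({\uparrow}z \sqcup {\uparrow}0)$.
  Since ${\uparrow}z \sqcup {\uparrow}0 \equiv {\uparrow}(z \sqcup 0) \equiv {\uparrow}z \equiv k$,
  rule \rn{Conv} gives $k : \Lv k$, and \rn{Univ} concludes.
\end{proof}

\section{Conclusion and future work}

We have shown that normalization and the absence of looping levels do not make bounded first-class levels checkable.
In the strongly normalizing constant-bound fragment of TTBFL, the types of one term with one redex can encode any recursively enumerable language.
Neither function subtyping nor a least universe removes the problem alone.
For effective levels, covariance and a least universe together do, because they let a checker make the smallest choice in the body of a function and enlarge it later.

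We have not settled the constant-bound system with both \rn{S-Zero} and the contravariant rule \rn{S-Pi}.
Our lower bound does not apply to it, and our proof of \cref{cor:str} uses the invariance of domains.
The work of Jiang and Hu on contravariant universe subtyping~\cite{jh} may help there.
Our results also concern untyped $\beta$-conversion only.
It would be useful to extend them to typed $\beta\eta$-equality with level operators, which is closer to the setting of Agda.

\begin{thebibliography}{99}

\bibitem{barendregt}
H.~P. Barendregt.
\emph{The Lambda Calculus: Its Syntax and Semantics}.
North-Holland, revised edition, 1984.

\bibitem{jutting}
L.~S. van Benthem Jutting.
Typing in pure type systems.
\emph{Information and Computation}, 105(1):30--41, 1993.

\bibitem{cw}
J.~Chan and S.~Weirich.
Bounded first-class universe levels in dependent type theory.
arXiv:2502.20485, 2025.

\bibitem{cs}
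T.~Coquand and R.~Sterbac.
From Tarski to Russell: Bridging explicit and implicit presentations of type theory.
arXiv:2611.37388, 2026.

\bibitem{dfk}
N.~A. Danielsson, N.~C. Favier, and O.~Kub\'anek.
Normalisation for first-class universe levels.
\emph{Proc. ACM Program. Lang.}, 10(POPL):64--88, 2026.

\bibitem{dowek-match}
G.~Dowek.
L'ind\'ecidabilit\'e du filtrage du troisi\`eme ordre dans les calculs avec types d\'ependants ou constructeurs de types.
\emph{C. R. Acad. Sci. Paris, S\'erie I}, 312, 1991.

\bibitem{dowek-typ}
G.~Dowek.
The undecidability of typability in the lambda-Pi-calculus.
In \emph{Typed Lambda Calculi and Applications}, LNCS 664, 1993.

\bibitem{hp}
R.~Harper and R.~Pollack.
Type checking with universes.
\emph{Theoretical Computer Science}, 89(1):107--136, 1991.

\bibitem{hu79}
J.~E. Hopcroft and J.~D. Ullman.
\emph{Introduction to Automata Theory, Languages, and Computation}.
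Addison-Wesley, 1979.

\bibitem{hu}
J.~Z.~S. Hu.
A mechanized theory of modularity.
arXiv:2612.47100.

\bibitem{jh}
S.~Jiang and J.~Z.~S. Hu.
Contravariant universe subtyping, formalized, mechanized.
arXiv:2610.14925, 2026.

\bibitem{kovacs}
A.~Kov\'acs.
Generalized universe hierarchies and first-class universe levels.
In \emph{Computer Science Logic}, 2022. arXiv:2103.00223.

\bibitem{luo}
Z.~Luo.
\emph{An Extended Calculus of Constructions}.
PhD thesis, University of Edinburgh, 1990.

\bibitem{pollack}
R.~Pollack.
Typechecking in pure type systems.
In \emph{Informal Proceedings of the Workshop on Types for Proofs and Programs}, B\aa stad, 1992.

\bibitem{ss}
R.~Sterbac and J.~Sterling.
Fuss-free cumulative universes: Theory and practice.
\emph{Proc. ACM Program. Lang.}, 11(POPL), Article 80, 2027. arXiv:2607.11329.

\bibitem{tait}
W.~W. Tait.
Intensional interpretations of functionals of finite type I.
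\emph{Journal of Symbolic Logic}, 32(2):198--212, 1967.

\end{thebibliography}

\end{document}
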